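# A sharp tail threshold for kernel tests of conditional mean independence under infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai, Zhang and Wang (2021) established the level, consistency and local power of a wild bootstrap test based on the kernel-based conditional mean dependence (KCMD), assuming four moments of the response. We determine how heavy the tails may be if a test is to keep its level and give up none of that local power. The tails may be skewed, heteroscedastic and irregular, and are measured by an index $a$ that extends the Pareto exponent. Such a test exists if and only if $a$ is at least an explicit threshold, about $1.834$ at level $0.05$. Below the threshold we find the smallest possible worst-case asymptotic size exactly. One test, a screened version of the wild bootstrap, attains this value for every $a$ and every bounded characteristic kernel. It is also valid whenever the norm of the response has a regularly varying tail with exponent in $(1,2)$, and it is consistent against all integrable alternatives.

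*Keywords:* Conditional mean dependence; Functional data; Infinite variance; U-statistics; Wild bootstrap

## 1. Introduction

Let $X$ and $Y$ take values in separable Hilbert spaces $\mathcal X$ and $\mathcal Y$, with $E\|Y\|<\infty$. We consider the problem
$$H_0:E(Y|X)=E(Y)\ \text{almost surely},\qquad H_1:H_0\text{ fails}.\tag{1}$$

The hypothesis involves one moment of $Y$, but the available tests need more. Shao and Zhang (2014) introduced the martingale difference divergence, and Lee et al. (2020) justified a wild bootstrap for its functional version under conditions that include $E(\|X\|^4+\|Y\|^8)<\infty$. Lai et al. (2021) replaced the distance by a bounded kernel. Their Theorems 5–7 show that, if $E\|Y\|^4<\infty$, the resulting KCMD test has asymptotic level $\alpha$, is consistent, and has an explicit limiting power against $n^{-1/2}$-alternatives. Diz-Castro et al. (2026) allow dependent data with $2+\delta$ moments, and Lee and Zhang (2026) allow the dimension to diverge. For a known square integrable degenerate kernel, the weighted bootstrap goes back to Dehling and Mikosch (1994).

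With infinite variance, even a real mean is hard to test. The ordinary bootstrap fails (Athreya, 1987), and the wild bootstrap relies on symmetry (Cavaliere et al., 2013). Resampling a Studentized mean at a smaller sample size works in stable domains of attraction (Romano and Wolf, 1999), and for some laws outside them (Hall and LePage, 1996). These methods need the law of the statistic at size $n$ to resemble its law at the resample size.

We make no such assumption. We ask over which tails a test can keep its level while retaining the local power found by Lai et al. (2021). Let $z$ be the upper $\alpha/2$ normal quantile and $\varphi$ the normal density. In terms of the tail index of Section 2, the answer is
$$a\ \ge\ a_\alpha=1+\Big\{1+\frac{\alpha}{z\varphi(z)}\Big\}^{-1/2}.\tag{2}$$

Our results are as follows. First, the original test is asymptotically exact whenever $t^2\mathrm{pr}(\|Y\|>t)\to0$, and it is consistent under a first moment. Second, a screened version keeps these properties and the local power, and its asymptotic size is at most an explicit function $\Gamma_\alpha(a)$, which equals $\alpha$ exactly in the range (2). Third, when $\|Y\|$ has a regularly varying tail with any exponent in $(1,2)$, the screened test has level $\alpha$, although its statistic need not have a limit law. Fourth, no test that retains the local power can improve on $\Gamma_\alpha(a)$. The second and fourth statements form the main result. We know of no earlier result of this kind, even for a real mean.

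The threshold arises as follows. Large values of total probability $\lambda/n$ are absent from the sample with probability about $e^{-\lambda}$, and the sample then looks like a local alternative. For small $\lambda$ this raises the rejection probability by an amount proportional to $\lambda$. A test can recover about $\alpha\lambda$ by being cautious when the large values do appear. The two amounts balance at $a_\alpha$.

Section 2 introduces the tail index and $\Gamma_\alpha$. Section 3 gives the tests and the theorems, and Section 4 is a discussion. The proofs are in the appendix.

## 2. Tail index and truncation bias

### 2.1. Notations and formulation

Throughout, $X$ and $Y$ are nondegenerate with joint law $P$, and $\alpha\in(0,1)$. The kernel $k$ is measurable, positive definite and characteristic, with $k(x,x)\le1$ and a separable reproducing kernel Hilbert space $\mathcal H$. Put
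$$\mu=E(Y),\quad\varepsilon=Y-\mu,\quad f=k(\cdot,X)-Ek(\cdot,X),\quad\xi=f\otimes\varepsilon\in\mathcal H\otimes\mathcal Y.$$
Then $0<\|f\|\le2$. The measure $\mathrm{KCMD}(Y,X)=\|E\xi\|^2$ vanishes if and only if $H_0$ holds (Lai et al., 2021, Proposition 1).

Given an i.i.d. sample of size $n\ge4$, let $c_{ij}=k(X_i,X_j)$ and $d_{ij}=\langle Y_i,Y_j\rangle$ for $i\ne j$, with zero diagonals. A subscript $+$ denotes summation. For $i\neq j$ set
$$C_{ij}=c_{ij}-\frac{c_{i+}+c_{j+}}{n-2}+\frac{c_{++}}{(n-1)(n-2)},$$
and define $D_{ij}$ in the same way. The statistic of Lai et al. (2021) and its bootstrap version are
$$S_n=\frac1{n-3}\sum_{i\ne j}C_{ij}D_{ij},\qquad S_n^*=\frac1{n-3}\sum_{i\ne j}\zeta_i\zeta_jC_{ij}D_{ij}.$$
The $\zeta_i$ are i.i.d. and independent of the data, with mean $0$, variance $1$ and a finite fourth moment. We write $\mathrm{pr}^*$ and $E^*$ for conditioning on the data, and $Q_n^*$ for the conditional $(1-\alpha)$th quantile of $S_n^*$. Quantiles are always the smallest ones.

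Local alternatives have the form
$$H_{1,n}:Y=\mu+\delta_nm(X)+\varepsilon,\qquad0<\delta_n\le1.$$
Here $(X,\mu+\varepsilon)$ has a fixed null law, $Em(X)=0$, $E\|m(X)\|^2<\infty$, and $h=E\{f\otimes m(X)\}\ne0$.

### 2.2. The tail index

For $1<a\le2$ and an integrable real variable $Z$, put
$$\rho_a=\frac{2-a}{a-1},\qquad\Lambda_a=\rho_a(\rho_a+2)=\frac1{(a-1)^2}-1,$$
$$K_a(Z,t)=tE\{|Z|1(|Z|>t)\}-\rho_aE\{Z^21(|Z|\le t)\}.$$
If $\mathrm{pr}(|Z|>t)$ is regularly varying with index $-a$, $1<a<2$, the two terms of $K_a$ are asymptotically equal by Karamata's theorem (Feller, 1971). We keep only one side of this relation.

**Definition 1** (Tail index). Let $\mathcal Z$ consist of the variables $\langle g(X),\varepsilon\rangle$ with $g:\mathcal X\to\mathcal Y$ measurable and $\|g\|\le1$. The tail index $a(P)$ is the supremum of the $a\in(1,2)$ for which
$$\limsup_{t\to\infty}\ \sup_{Z\in\mathcal Z}K_a(Z,t)\le0.\tag{3}$$
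If there is no such $a$, then $a(P)=1$.

Condition (3) holds for every $a\in(1,a(P))$. It does not involve the kernel, and it requires neither regular variation nor any balance between the tails.

**Proposition 1.**

(i) *If $t^2\mathrm{pr}(\|Y\|>t)\to0$, and in particular if $E\|Y\|^2<\infty$, then $a(P)=2$.*

(ii) *Let $1<a<2$ and $\varepsilon=W\sigma$, where $\sigma$ is $\mathcal Y$-valued with $E\|\sigma\|^2<\infty$, and $W$ is real, integrable and independent of $(X,\sigma)$. Then $a(P)\ge a$ if $K_a(W,t)\le0$ for all large $t$, or if $\mathrm{pr}(|W|>t)$ is regularly varying with index $-a$.*

Part (ii) covers heteroscedastic models with skewed stable or centered Pareto errors, as well as Student $t$ vectors and processes. The next inequality bounds the bias caused by missing a rare event.

**Proposition 2.** *Let $\mathcal Z$ be any family of real variables that is dominated by one integrable variable and satisfies (3) for some $a\in(1,2)$. For every $\eta>0$ there is $p_0>0$ such that*
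$$\{E(|Z|1_A)\}^2\le\Lambda_a\,\mathrm{pr}(A)\{E(Z^21_{A^c})+\eta\}$$
*for all $Z\in\mathcal Z$ and all events $A$ with $\mathrm{pr}(A)\le p_0$.*

### 2.3. The size function

With $N$ standard normal, define
$$\pi(d)=\mathrm{pr}(|N+d|>z),\qquad\Gamma_\alpha(a)=\sup_{\lambda\ge0}e^{-\lambda}\,\pi\big(\sqrt{\Lambda_a\lambda}\big).$$

**Proposition 3.** *The function $\Gamma_\alpha$ is continuous and nonincreasing on $(1,2]$, and tends to $1$ as $a\downarrow1$. It equals $\alpha$ for $a\ge a_\alpha$ and exceeds $\alpha$ for $a<a_\alpha$.*

For $\alpha=0.10$, $0.05$ and $0.01$, the threshold $a_\alpha$ is about $1.793$, $1.834$ and $1.888$. As an example below the threshold, $\Gamma_{0.05}(1.5)\approx0.153$.

## 3. Test of conditional mean independence

### 3.1. Wild bootstrap test

We begin with the unmodified test.

**Theorem 1.**

(i) *Under $H_0$, if $t^2\mathrm{pr}(\|Y\|>t)\to0$, then*
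$$\sup_x|\mathrm{pr}^*(S_n^*\le x)-\mathrm{pr}(S_n\le x)|\xrightarrow{p}0,\qquad\mathrm{pr}(S_n>Q_n^*)\to\alpha.$$

(ii) *Under $H_1$, with only $E\|Y\|<\infty$, we have $\mathrm{pr}(S_n>Q_n^*)\to1$.*

(iii) *Under $H_{1,n}$, let $\delta_n=n^{-\beta}$ and $E\|\varepsilon\|^2<\infty$. Then $\mathrm{pr}(S_n>Q_n^*)$ tends to $\alpha$ if $\beta>1/2$, to $1$ if $0<\beta<1/2$, and to*
$$\mathrm{pr}(\|G+h\|^2>q)\tag{4}$$
*if $\beta=1/2$. Here $G$ is centered Gaussian with the covariance of $f\otimes\varepsilon$, and $q$ is the $(1-\alpha)$th quantile of $\|G\|^2$.*

**Remark 1.** In view of Dehling and Mikosch (1994), the step from four moments to two is expected. Part (i) goes further, since the U-statistic kernel need not be square integrable and $S_n$ need not be tight. The bootstrap convergence is in probability rather than almost sure, which is enough for the level.

### 3.2. Screened wild bootstrap test

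Define, with both quantities equal to $0$ when all $Y_i$ coincide,
$$R_n=\frac{\|\sum_ik(\cdot,X_i)\otimes(Y_i-\bar Y)\|}{(\sum_i\|Y_i-\bar Y\|^2)^{1/2}},\qquad\ell_n=\log\frac{\sum_i\|Y_i-\bar Y\|}{(\sum_i\|Y_i-\bar Y\|^2)^{1/2}}.$$
Thus $R_n^2$ is a self-normalized plug-in KCMD statistic, and $R_n\le\sqrt n$.

Fix an integer $r_0\ge2$ and a margin $\tau>0$. For each $r$ with $r_0\le r\le\sqrt n$, compute $R_r$ on $\lfloor n/r\rfloor$ disjoint blocks of size $r$, and let $\hat q_r$ be the empirical $(1-\alpha)$th quantile of these values. Put $\hat c_n=\tau+\max_r\hat q_r$. This modifies the subsampling of Romano and Wolf (1999); maximizing over $r$ removes the need for a limit law.

**Algorithm 1** (Screened wild bootstrap).

1. Compute $M_n=\#\{i:\|Y_i\|>\sqrt n\}$.
2. If $M_n=0$, reject $H_0$ when $S_n>Q_n^*$.
3. If $1\le M_n\le\log n$, reject when $R_n>\ell_n$.
4. If $M_n>\log n$, reject when $R_n>\min(\ell_n,\hat c_n)$.

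Let $\Psi_n$ be the indicator of rejection. The algorithm does not use the tail index.

**Theorem 2.**

(i) *All the limits of $\mathrm{pr}(S_n>Q_n^*)$ in Theorem 1 hold for $E\Psi_n$, under the same conditions.*

(ii) *For every null law $P$ with $a(P)>1$,*
$$\limsup_nE\Psi_n\le\Gamma_\alpha\{a(P)\}.$$
*In particular, $\limsup_nE\Psi_n\le\alpha$ whenever $a(P)\ge a_\alpha$.*

When the tail is heavy at every scale, large values are always visible. A condition on the norm alone is then enough.

**Theorem 3.**

(i) *Under $H_0$, suppose that $t^2\mathrm{pr}(\|Y\|>t)\to\infty$ and that, for some $a'\in(1,2)$, $K_{a'}(\|\varepsilon\|,t)\le0$ for all large $t$. Then $\limsup_nE\Psi_n\le\alpha$.*

(ii) *Let $\mathrm{pr}(\|\varepsilon\|>t)$ be regularly varying with index $-a$, $1<a<2$, and let $n\,\mathrm{pr}(\|\varepsilon\|>b_n)\to1$. Then (i) applies under $H_0$. Under $H_{1,n}$, $E\Psi_n\to1$ whenever $n\delta_n/b_n\to\infty$.*

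For a Pareto tail, $b_n/n\asymp n^{-(1-1/a)}$. This is the order of the minimax error for estimating a mean with $a$ moments (Devroye et al., 2016).

### 3.3. Optimality of the threshold

Let $\mathcal T$ be the set of all sequences $(\psi_n)$ of possibly randomized tests with the following property: under $H_{1,n}$ with $\delta_n=n^{-1/2}$ and with $\varepsilon$ and $m$ bounded, $\liminf_nE\psi_n$ is at least (4). These tests retain the local power of the KCMD test for bounded responses, and are otherwise arbitrary.

**Theorem 4.** *Let $(\psi_n)\in\mathcal T$ and $1<a<2$. There is a null law $P$ with $a(P)\ge a$, and with $E\|Y\|^p<\infty$ for all $p<2$, such that $\limsup_nE\psi_n\ge\Gamma_\alpha(a)$. Consequently*
$$\min_{(\psi_n)\in\mathcal T}\ \ \sup_{P\in H_0,\ a(P)\ge a}\ \ \limsup_{n\to\infty}E\psi_n=\Gamma_\alpha(a),$$
*and Algorithm 1 attains the minimum for all $a$ simultaneously. The minimum equals $\alpha$ if and only if $a\ge a_\alpha$.*

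**Remark 2.** Hiding mass in the tail is the idea of Bahadur and Savage (1956). Here the law $P$ does not change with $n$, so the obstruction is pointwise. Pointwise obstructions are also studied by Dembo and Peres (1994) and, for conditional independence, by Sutherland (2026). The new feature of Theorem 4 is the exact value.

**Remark 3.** Letting $a\downarrow1$ shows that every test in $\mathcal T$ has worst-case asymptotic size $1$ over the null laws having all moments below the second. So no moment of order $p<2$ can replace the tail index. If a lower bound $a\in(1,a_\alpha)$ on the index is known, level $\alpha$ is restored by running Algorithm 1 at a nominal level $\alpha'$ with $\Gamma_{\alpha'}(a)\le\alpha$.

## 4. Discussion

The level of the KCMD test can be protected against infinite variance with no asymptotic loss of power at any law with finite variance. For regularly varying tails this is possible for every exponent in $(1,2)$. For irregular tails it is possible exactly down to $a_\alpha$.

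The results have limits. They are asymptotic and pointwise in $P$, and outside the setting of Theorem 1(i) the screened test may be conservative. The screen can be replaced by $\|Y_i-y_0\|>c\sqrt n$ for any fixed $y_0$ and $c>0$, because our hypotheses are invariant under changes of origin and unit. This choice, like that of $r_0$ and $\tau$, will matter in finite samples, which we have not studied numerically.

## Appendix A

The letter $C$ without subscripts denotes constants that do not depend on $n$.

**Proof of Proposition 1.** In (i), $K_a(Z,t)\le tE\{\|\varepsilon\|1(\|\varepsilon\|>t)\}$, which tends to $0$ by integrating the tail.

In (ii), suppose $K_a(W,t)\le0$ for $t\ge t_0$. Each $Z\in\mathcal Z$ equals $\omega W$ with $\omega$ independent of $W$ and $|\omega|\le\|\sigma\|$. Conditioning on $\omega$,
$$K_a(Z,t)=E\{\omega^2K_a(W,t/|\omega|);\ \omega\ne0\}\le t_0E|W|\;E\{\|\sigma\|^21(\|\sigma\|>t/t_0)\}\to0.$$
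In the regularly varying case, Karamata's theorem lets us apply this with every $a'\in(1,a)$. □

**Proof of Proposition 2.** Write $\rho=\rho_a$. Let $Q$ be the nonincreasing rearrangement of $|Z|$ on $(0,1)$, and put
$$I(u)=\int_0^uQ,\qquad V(u)=\eta+\int_u^1Q^2.$$
Choose $t_0$ such that $K_a(Z,t)\le\rho\eta$ for all $t\ge t_0$ and $Z\in\mathcal Z$. By domination, choose $p_0<1$ such that $t_0I(p_0)\le\rho\eta$ for all $Z$.

We claim that $Q(u)I(u)\le\rho V(u)$ for $u\le p_0$. This is clear if $Q(u)\le t_0$. Otherwise let $t$ increase to $s=Q(u)$. Since $\mathrm{pr}(|Z|\ge s)\ge u$,
$$sI(u)\le sE\{|Z|1(|Z|\ge s)\}\le\rho\,[E\{Z^21(|Z|<s)\}+\eta]\le\rho V(u).$$

The function $I^2/V$ is locally absolutely continuous and tends to $0$ at $0$. Almost everywhere on $(0,p_0)$,
$$(I^2/V)'=2QI/V+(QI/V)^2\le2\rho+\rho^2=\Lambda_a.$$
Hence $I(p)^2\le\Lambda_apV(p)$ for $0<p\le p_0$. If $\mathrm{pr}(A)=p$, rearrangement gives $E(|Z|1_A)\le I(p)$ and $E(Z^21_{A^c})+\eta\ge V(p)$. □

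**Proof of Proposition 3.** The function $\pi$ is increasing and Lipschitz on $[0,\infty)$, which gives monotonicity and continuity. The choice $\lambda=\Lambda_a^{-1/2}$ gives the limit at $1$.

Let $u_j=\mathrm{pr}(\chi^2_{2j+1}>z^2)$. Then $\pi(\sqrt s)=Eu_J$, where $J$ is Poisson with mean $s/2$. With $x=z^2/2$ and $r=j+1/2$, integration by parts gives
$$\frac{u_{j+1}-u_j}{u_j}=e^{-x}\Big\{r\int_x^\infty(y/x)^ry^{-1}e^{-y}\,dy\Big\}^{-1},$$
which decreases in $j$ (see Finner and Roters, 1997, for such log-concavity properties). Hence $u_j\le u_0(u_1/u_0)^j$. Since $u_0=\alpha$ and $u_1-u_0=2z\varphi(z)$,
$$\pi(\sqrt s)\le\alpha\exp\{sz\varphi(z)/\alpha\},\qquad\pi(\sqrt s)=\alpha+sz\varphi(z)+O(s^2).$$
If $\Lambda_az\varphi(z)\le\alpha$, the first relation gives $\Gamma_\alpha(a)=\alpha$. Otherwise the second gives $\Gamma_\alpha(a)>\alpha$. The inequality $\Lambda_az\varphi(z)\le\alpha$ is (2). □

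We need four lemmas. The first is deterministic.

**Lemma A.1.** *Take any $y_0\in\mathcal Y$ and $k_0\in\mathcal H$ with $\|k_0\|\le1$. Put $f_i=k(\cdot,X_i)-k_0$, $e_i=Y_i-y_0$ and $\xi_i=f_i\otimes e_i$. Let bars denote sample means, and put*
$$\hat v=n^{-1}\sum_i\|e_i\|^2,\qquad\theta=\hat v(\|\bar f\|+n^{-1/2})+\hat v^{1/2}\|\bar e\|.$$
*Then, with an absolute constant $C$,*
$$\Big|S_n-\frac1{n-3}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle\Big|\le C\theta+Cn\|\bar f\|\|\bar e\|\big(\|\bar\xi\|+\|\bar f\|\|\bar e\|\big),\tag{A.1}$$
$$E^*\Big(S_n^*-\frac1{n-3}\sum_{i\ne j}\zeta_i\zeta_j\langle\xi_i,\xi_j\rangle\Big)^2\le C\theta^2.\tag{A.2}$$
*Moreover, $S_n>Q_n^*$ whenever $R_n$ exceeds a constant depending only on $\alpha$.*

*Proof.* The map $(c_{ij})\mapsto(C_{ij})$ annihilates arrays with off-diagonal entries $w_i+w_j$. We may therefore take $c_{ij}=\langle f_i,f_j\rangle$ and $d_{ij}=\langle e_i,e_j\rangle$ for $i\ne j$. The rows of $(C_{ij})$ sum to zero, so
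$$\sum_{i\ne j}C_{ij}D_{ij}=\sum_{i\ne j}\langle\xi_i,\xi_j\rangle-\frac2{n-2}\sum_ic_{i+}d_{i+}+\frac{c_{++}d_{++}}{(n-1)(n-2)}.$$
Here $c_{i+}=\langle f_i,n\bar f-f_i\rangle$ and $d_{i+}=\langle e_i,n\bar e-e_i\rangle$. Expanding gives
$$\Big|\sum_ic_{i+}d_{i+}-n^3\langle\bar\xi,\bar f\otimes\bar e\rangle\Big|\le Cn^2\theta.$$
Also $|c_{++}|\le n^2\|\bar f\|^2+4n$ and $|d_{++}|\le n^2\|\bar e\|^2+n\hat v$. This proves (A.1).

Next, $|C_{ij}|\le C$, $|C_{ij}-c_{ij}|\le C(\|\bar f\|+n^{-1})$ and $n^{-2}\sum d_{ij}^2\le\hat v^2$. Furthermore,
$$n^{-2}\sum_{i\ne j}(D_{ij}-d_{ij})^2\le Cn^{-3}\sum_id_{i+}^2\le C(\hat v\|\bar e\|^2+\hat v^2/n).$$
Thus $n^{-2}\sum_{i\ne j}(C_{ij}D_{ij}-c_{ij}d_{ij})^2\le C\theta^2$, which gives (A.2).

Finally, take $k_0$ and $y_0$ to be the sample means. Then $\theta=\hat v/\sqrt n$ and $\|\sum\xi_i\|^2=n\hat vR_n^2$. So (A.1) gives $S_n\ge\hat v(R_n^2-C)$, while (A.2) and Chebyshev's inequality give $Q_n^*\le C\hat v/\sqrt\alpha$. □

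The second lemma uses Lindeberg's method for multilinear forms, as in Rotar' (1979).

**Lemma A.2.** *For each $n$, let $U,U_1,\dots,U_n$ be i.i.d. centered vectors in a separable Hilbert space. Put $\Omega=nE(U\otimes U)$ and $\omega(x)=\langle x,\Omega x\rangle$. Let $b$ be a vector and $B$ a self-adjoint operator commuting with $\Omega$. Suppose that, for all $x$,*
$$\|\Omega\|_{HS}+\|B\|\le C,\qquad\langle b,x\rangle^2\le C\omega(x),\qquad nE\langle x,U\rangle^4\le C\|x\|^2\omega(x),$$
*and that $E\|U\|^2+nE\{\|U\|\omega(U)\}\to0$. Then, with $G\sim N(0,\Omega)$, the characteristic functions of*
$$\sum_{i\ne j}\langle U_i,BU_j\rangle+2\sum_i\langle b,U_i\rangle\quad\text{and}\quad\langle G,BG\rangle-\mathrm{tr}(B\Omega)+2\langle b,G\rangle$$
*differ by $o(1)$ at every point.*

*Proof.* Replace the $U_i$ one at a time by independent $G_i\sim N(0,\Omega/n)$. The form depends on its $i$th argument $x$ only through $2\langle x,b+BL_i\rangle$, where $L_i$ is the sum of the other arguments. For fixed $x$, this term has second moment at most $C\omega(x)$. Its fourth moment is at most $C\{\omega(x)^2+\|x\|^2\omega(x)\}\le C\|x\|^2\omega(x)$. By the Cauchy–Schwarz inequality, its third absolute moment is at most $C\|x\|\omega(x)$.

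The vectors $U_i$ and $G_i$ have the same mean and covariance. Taylor's formula therefore bounds the total change in the characteristic function by
$$CnE\{\|U\|\omega(U)+\|G_1\|\omega(G_1)\}.$$
This tends to $0$, because $nE\{\|G_1\|\omega(G_1)\}\le(3E\|U\|^2)^{1/2}\|\Omega\|_{HS}^2$. Lastly, the omitted diagonal $\sum_i\langle G_i,BG_i\rangle$ has mean $\mathrm{tr}(B\Omega)$ and variance $O(1/n)$. □

From now on, $A_n=\{\|Y\|>\sqrt n\}$, $p_n=\mathrm{pr}(A_n)$ and $\lambda_n=np_n$.

**Lemma A.3.** *Assume $H_0$, and (3) for some $a\in(1,2)$. Along any sequence on which $\lambda_n\to\lambda<\infty$,*
$$\limsup\mathrm{pr}(S_n>Q_n^*\mid M_n=0)\le\pi\big(\sqrt{\Lambda_a\lambda}\big).$$
*If $\lambda=0$, both conclusions of Theorem 1(i) hold along this sequence.*

*Proof.* We work conditionally on $M_n=0$. The observations are then i.i.d. from $P(\cdot\mid A_n^c)$, with expectation $E_n$. Put
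$$h_n=\sqrt nE_n\xi,\quad\xi^0=\xi-E_n\xi,\quad\Sigma_n=E_n(\xi^0\otimes\xi^0),\quad s_n=\|\Sigma_n\|_{HS},\quad v_n=E_n\|\varepsilon\|^2.$$
Let $\xi'$ be an independent copy of $\xi$. Since $E_n\xi\to0$, monotone convergence gives
$$s_n^2\to E\langle\xi,\xi'\rangle^2\in(0,\infty].$$
Also $s_n\le4v_n$. Dominated convergence and $E\|\varepsilon\|<\infty$ give $v_n=o(\sqrt n)$.

*Step 1: the drift.* We have $E_n\xi=-E(\xi1_{A_n})/(1-p_n)$, and $\langle x,\xi\rangle/2\in\mathcal Z$ when $\|x\|\le1$. By Proposition 2 there are positive $\eta_n\to0$ such that, for large $n$ and all $x$,
$$\langle x,h_n\rangle^2\le\frac{\Lambda_a\lambda_n}{(1-p_n)^2}\Big\{\langle x,\Sigma_nx\rangle+\frac{\langle x,h_n\rangle^2}n+\eta_n\|x\|^2\Big\}.$$
Move the middle term to the left and take $x=(\Sigma_n+\eta_n)^{-1}h_n$. This gives
$$\langle h_n,(\Sigma_n+\eta_n)^{-1}h_n\rangle\le\Lambda_a\lambda+o(1).$$
Put $y_n=\Sigma_n^{1/2}(\Sigma_n+\eta_n)^{-1}h_n$ and $h_n'=\Sigma_n^{1/2}y_n$. Then
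$$\|y_n\|^2\le\Lambda_a\lambda+o(1),\qquad\|h_n-h_n'\|^2=O(\eta_n),\qquad\|h_n\|^2=O(s_n).\tag{A.3}$$

*Step 2: removing the empirical centering.* Proposition 2 with constant $g$ gives $n\|E_n\varepsilon\|^2=O(v_n)$, and clearly $\|E_nf\|=O(1/n)$. Apply Lemma A.1 with $k_0=Ek(\cdot,X)$ and $y_0=\mu$. We have
$$\|\bar f\|=O_p(n^{-1/2}),\qquad\|\bar e\|+\|\bar\xi\|=O_p\{(v_n/n)^{1/2}\},\qquad\hat v=O_p(v_n).$$
Hence $\theta$ and the right side of (A.1) are $O_p(v_n/\sqrt n)=o_p(1)$. Substitute $\xi_i=\xi_i^0+h_n/\sqrt n$. Second moment bounds and (A.3) yield
$$S_n=\frac1n\sum_{i\ne j}\langle\xi_i^0,\xi_j^0\rangle+\frac2{\sqrt n}\sum_i\langle h_n',\xi_i^0\rangle+\|h_n'\|^2+o_p(s_n),$$
$$S_n^*=\frac1n\sum_{i\ne j}\zeta_i\zeta_j\langle\xi_i^0,\xi_j^0\rangle+o_p(s_n).$$

*Step 3: Gaussian approximation.* Apply Lemma A.2 with $U=\xi^0/\sqrt{ns_n}$, $b=h_n'/\sqrt{s_n}$ and $B$ the identity. Here $\Omega=\Sigma_n/s_n$, $\|U\|\le C$ and $E_n\|U\|^2\to0$. The only condition left to check is
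$$s_n^{-5/2}E_n\{n^{-1/2}\|\xi^0\|\,\langle\xi^0,\Sigma_n\xi^0\rangle\}\to0.$$
The left side is at most $Cs_n^{-1/2}$, which suffices if $s_n\to\infty$. If $s_n$ has a finite limit, then
$$\langle\xi^0,\Sigma_n\xi^0\rangle\le C\{1+E(\langle\xi,\xi'\rangle^2\mid\xi)\},$$
and the right side is integrable. Since $n^{-1/2}\|\xi^0\|1_{A_n^c}$ is bounded and tends to $0$, dominated convergence applies.

Let $G_n\sim N(0,\Sigma_n)$ and $T_n(x)=(\|G_n+x\|^2-\mathrm{tr}\,\Sigma_n)/s_n$. We have shown that the characteristic functions of $S_n/s_n$ and $T_n(h_n')$ differ by $o(1)$.

For the bootstrap we use two independent sets of multipliers, a standard device (see Bücher and Kojadinovic, 2019). Apply Lemma A.2 with $U=(\zeta\xi^0,\zeta'\xi^0)/\sqrt{ns_n}$, $B=\mathrm{diag}(u,u')$ for real $u,u'$, and $b=0$. Now $\Omega=(\Sigma_n\oplus\Sigma_n)/s_n$, and the conditions follow from those just checked and $E\zeta^4<\infty$. Let $\chi_n$ be the characteristic function of $T_n(0)$, and let $\hat\chi_n$ be the conditional one of $S_n^*/s_n$. The choices $u'=0$ and $u'=-u$ give
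$$E_n\hat\chi_n(u)=\chi_n(u)+o(1),\qquad E_n|\hat\chi_n(u)|^2=|\chi_n(u)|^2+o(1).$$
Thus $\hat\chi_n(u)-\chi_n(u)\to0$ in probability for every $u$.

*Step 4: comparison with a two-sided normal test.* The variables $T_n(0)$ and $T_n(h_n')$ have bounded second moments. It suffices to treat subsequences on which they converge in law, say to $L$ and $L'$, and on which $\|\Sigma_n\|_{op}/s_n\to\gamma$.

If $\gamma=0$, both limits are $N(0,2)$, by Lyapunov's theorem and $\|h_n'\|^2=o(s_n)$. If $\gamma>0$, split off the leading eigendirection of $\Sigma_n$. Each limit is then a convolution with the law of $\gamma(N+c)^2$ for some constant $c$. In both cases the limits are continuous, and their supports are intervals.

Consequently the $(1-\alpha)$th quantile $q_n$ of $T_n(0)$ converges to that of $L$. By Step 3, so does $Q_n^*/s_n$ in probability. Therefore
$$\mathrm{pr}(S_n>Q_n^*\mid M_n=0)=\mathrm{pr}\{T_n(h_n')>q_n\}+o(1).$$

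Put $d=\|y_n\|$. By the Cameron–Martin formula, the law of $G_n+h_n'$ has density $\exp(dN-d^2/2)$ with respect to that of $G_n$, where $N$ is a standard normal, odd function of $G_n$. The event $\mathcal E=\{T_n(0)>q_n\}$ is symmetric in $G_n$ and has probability $\alpha$. Hence
$$\mathrm{pr}\{T_n(h_n')>q_n\}=e^{-d^2/2}E\{1_{\mathcal E}\cosh(dN)\}\le e^{-d^2/2}E\{1(|N|>z)\cosh(dN)\}=\pi(d).$$
With (A.3), this proves the bound.

If $\lambda=0$, then $y_n\to0$, $L'=L$ and $\mathrm{pr}(M_n=0)\to1$. The last assertion follows from Pólya's theorem. □

The last lemma adapts tightness arguments for Student's statistic; compare Griffin (2002).

**Lemma A.4.** *Assume $H_0$. Suppose that (3) holds for some $a\in(1,2)$, either for $\mathcal Z$ or for the family $\{\|\varepsilon\|\}$. Put $B_n^2=\sum_i\|\varepsilon_i\|^2$. Then*
$$\Big\|\sum_i\xi_i\Big\|+\Big\|\sum_i\varepsilon_i\Big\|=O_p(B_n),\qquad R_n=O_p(1),\qquad\limsup_n\mathrm{pr}(R_n>\hat c_n)\le\alpha.$$

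*Proof.* Let $U$ stand for $\xi$ or $\varepsilon$. In either case, Proposition 2 gives
$$\|E(U1_A)\|^2\le4\Lambda_a\mathrm{pr}(A)\{E(\|\varepsilon\|^21_{A^c})+1\}$$
for all events $A$ of small enough probability.

Fix $J\ge1$. Put $t=\inf\{s:\mathrm{pr}(\|\varepsilon\|>s)\le J/n\}$ and $w=E\min(\|\varepsilon\|^2,t^2)$. For large $n$, $w$ is bounded away from zero and $nw\ge Jt^2$. Chebyshev's inequality, applied to $\sum_i\min(\|\varepsilon_i\|^2,t^2)$, gives $\mathrm{pr}(B_n^2<nw/2)\le4/J$. Since $EU=0$,
$$E\Big\|\sum_iU_i1(\|\varepsilon_i\|\le t)\Big\|^2\le4nw+4\Lambda_aJn(w+1)=O(nw).$$
The number of remaining terms has mean at most $J$, so their sum is $O_p(B_n)$ by the Cauchy–Schwarz inequality. As $J$ is arbitrary, the first claim follows.

The numerator of $R_n$ is $\|\sum\xi_i-\bar f\otimes\sum\varepsilon_i\|$, and its squared denominator is $B_n^2-\|\sum\varepsilon_i\|^2/n$. Hence $R_n=O_p(1)$.

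It follows that the $(1-\alpha)$th quantiles of the $R_r$, $r\ge r_0$, have a finite supremum $c$. Fix an $r$ whose quantile exceeds $c-\tau$. Then $\mathrm{pr}(R_r\le c-\tau)<1-\alpha$, and the law of large numbers gives $\mathrm{pr}(\hat c_n>c)\to1$. Finally, $\mathrm{pr}(R_n>c)\le\alpha$ for all $n\ge r_0$. □

**Proof of Theorem 1.** Part (i) follows from Proposition 1(i) and Lemma A.3 with $\lambda=0$.

For any integrable $Y$, almost surely $\sum\|Y_i-\bar Y\|^2\le\max_i\|Y_i\|\sum\|Y_i\|=o(n^2)$. By the strong law,
$$\ell_n\to\infty,\qquad R_ne^{-\ell_n}\to\|E\xi\|/E\|\varepsilon\|\qquad\text{almost surely}.\tag{A.4}$$
Under $H_1$ this gives $R_n\to\infty$, and Lemma A.1 proves (ii).

In (iii) with $\beta<1/2$, the numerator of $R_n$ is $n^{1-\beta}\{\|h\|+o_p(1)\}$ and the denominator is $O_p(\sqrt n)$. Lemma A.1 applies again.

For $\beta\ge1/2$, use Lemma A.1 with the population means, so that $e_i=\varepsilon_i+n^{-\beta}m(X_i)$. Its error terms are $o_p(1)$. The central limit theorem in $\mathcal H\otimes\mathcal Y$, with the law of large numbers for the diagonal terms, gives
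$$S_n\xrightarrow{d}\|G+h1(\beta=1/2)\|^2-E\|G\|^2.$$
By (A.2) and a second moment bound, $S_n^*$ differs by $o_p(1)$ from the bootstrap statistic of the null sample $(X_i,\mu+\varepsilon_i)$. Part (i) then gives $Q_n^*\to q-E\|G\|^2$ in probability. The limit law of $S_n$ is continuous, so (iii) follows. □

**Proof of Theorem 2.** In the settings of Theorem 1(i) and (iii), $\mathrm{pr}(M_n=0)\to1$, so the two tests agree with probability tending to one. Under $H_1$, (A.4) gives $R_n/\ell_n\to\infty$, so every branch eventually rejects. This proves (i).

For (ii), take $1<a<a(P)$ and pass to a subsequence on which $\lambda_n\to\lambda\in[0,\infty]$. By Lemma A.4 and (A.4), $\mathrm{pr}(R_n>\ell_n)\to0$.

If $\lambda=\infty$, then $\mathrm{pr}(M_n=0)\to0$, and
$$E\Psi_n\le\mathrm{pr}(R_n>\hat c_n)+o(1)\le\alpha+o(1).\tag{A.5}$$
If $\lambda<\infty$, then $\mathrm{pr}(M_n>\log n)\to0$ and $\mathrm{pr}(M_n=0)\to e^{-\lambda}$. Lemma A.3 gives
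$$E\Psi_n\le e^{-\lambda}\pi\big(\sqrt{\Lambda_a\lambda}\big)+o(1).$$
Thus $\limsup E\Psi_n\le\Gamma_\alpha(a)$. Let $a\uparrow a(P)$ and use Proposition 3. □

**Proof of Theorem 3.** In (i), $\lambda_n\to\infty$ and Lemma A.4 applies, so (A.5) holds. In (ii), Karamata's theorem verifies the conditions of (i) for any $a'\in(1,a)$.

For the power, note that $b_r$ is regularly varying with index $1/a\in(1/2,1)$. Also, $B_r^2/b_r^2$ converges in law to a strictly positive stable variable of index $a/2$ (Feller, 1971). Under $H_{1,n}$, Lemma A.4 shows that the numerator and denominator of $R_r$ are
$$r\delta_n\{\|h\|+o_p(1)\}+O_p(B_r)\qquad\text{and}\qquad B_r\{1+o_p(1)\}+O_p(\sqrt r)$$
as $r\to\infty$, uniformly in $\delta_n\le1$. Hence $1/R_n=O_p\{b_n/(n\delta_n)\}$. Using also $R_r\le\sqrt r$ for small $r$, we find a constant $C$ such that
$$\mathrm{pr}\{R_r>C(1+r\delta_n/b_r)\}\le\alpha/2\qquad\text{for all }r\text{ and }n.$$

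Each block size has at least $\lfloor\sqrt n\rfloor$ independent blocks. Hoeffding's inequality and a union bound give, with probability tending to one,
$$\hat c_n\le\tau+C\Big(1+\delta_n\max_{r\le\sqrt n}r/b_r\Big)=o(n\delta_n/b_n).$$
Finally, $M_n$ is binomial with mean at least $n\,\mathrm{pr}(\|\varepsilon\|>3\sqrt n)-O(1)$, which grows like a power of $n$. So step 4 of the algorithm is used, and rejects, with probability tending to one. □

**Proof of Theorem 4.** *Step 1: a one-dimensional submodel.* Let $X$ be uniform on two distinct points, and let $\iota(X)=\pm1$ label them. Fix a unit vector $y_0\in\mathcal Y$. For a law $F$ on $\mathbb R$, let $P_F$ be the law of $(X,W\iota(X)y_0)$, where $W\sim F$ is independent of $X$.

If $F$ has mean zero, then $P_F$ is a null law, and $\xi$ equals $W$ times a fixed nonzero vector. Suppose also that $F$ has compact support and variance $\sigma^2>0$. Shifting $F$ by $d\sigma/\sqrt n$ gives a local alternative for which (4) equals $\pi(d)$.

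*Step 2: the hidden tail.* For $a<a'<2$ and $0<c_0<c_1$, let $\nu$ be the measure with density $(2-a')c_0^{a'-2}x^{-a'-1}$ on $[c_0,c_1]$. Then
$$s\int_{x>s}x\,d\nu\le\rho_{a'}\Big(1+\int_{x\le s}x^2\,d\nu\Big)\qquad(s>0).\tag{A.6}$$
Indeed, for $s\in[c_0,c_1]$ the right side is $\rho_{a'}(s/c_0)^{2-a'}$, which is the value of the left side when $c_1=\infty$. The other values of $s$ follow at once.

Let $\lambda$ be the mass of $\nu$ and $d$ its first moment. As $c_1\to\infty$,
$$\lambda\to\frac{2-a'}{a'c_0^2},\qquad d\to\frac{\rho_{a'}}{c_0},\qquad\frac{d^2}\lambda\to\Lambda_{a'}.$$
Here $c_0$ is arbitrary and $a'$ may approach $a$. We can therefore choose such measures $\nu_l$, with masses $\lambda^{(l)}$ and first moments $d_l$, so that $e^{-\lambda^{(l)}}\pi(d_l)\to\Gamma_\alpha(a)$.

*Step 3: one perturbation.* Let $\mathcal F$ be the set of compactly supported, absolutely continuous laws $F$ with mean zero, $F[-1,1]>0$ and
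$$\sup_{t\ge1}\ \frac{t\int_{|w|>t}|w|\,dF}{\int_{|w|\le t}w^2\,dF}<\rho_a.\tag{A.7}$$
On signed measures we use the complete norm $\|F\|_\circ=\int\{1+w^2/\log(e+|w|)\}\,d|F|$.

Take $F\in\mathcal F$ with variance $\sigma^2$, and $\nu$ as in Step 2. Let $F^{[n]}$ be $F$ shifted by $d\sigma/\sqrt n$. Let $\nu^{[n]}$ be the image of $\nu$ under $x\mapsto-\kappa_nx$, where $\kappa_n=\sigma\sqrt n(1-\lambda/n)$. For $n>\lambda$,
$$\tilde F_n=(1-\lambda/n)F^{[n]}+n^{-1}\nu^{[n]}$$
is a compactly supported, absolutely continuous law with mean zero. Translation is continuous in $L^1$, and the weight in the norm is $o(w^2)$. Hence $\|\tilde F_n-F\|_\circ\to0$.

We check (A.7) for $\tilde F_n$. Choose $T>1$ such that $[-T,T]$ contains the supports of all $F^{[n]}$. On $1\le t\le T$, the ratio for $\tilde F_n$ converges uniformly to that for $F$. For $t>T$ and $s=t/\kappa_n$, it equals
$$\frac{(\kappa_n^2/n)\,s\int_{x>s}x\,d\nu}{\sigma^2+o(1)+(\kappa_n^2/n)\int_{x\le s}x^2\,d\nu}\le\rho_{a'}+o(1),$$
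uniformly in $t$, by (A.6). Since $\rho_{a'}<\rho_a$, we have $\tilde F_n\in\mathcal F$ for large $n$.

Write $E_F$ for expectation under $P_F$. Since $(\psi_n)\in\mathcal T$,
$$E_{\tilde F_n}\psi_n\ge(1-\lambda/n)^nE_{F^{[n]}}\psi_n\ge e^{-\lambda}\pi(d)-o(1).$$

*Step 4: iteration.* Let $F_1$ be uniform on $[-1,1]$, so that $F_1\in\mathcal F$, and put $n_0=1$. Applying Step 3 to $F_l$ and $\nu_l$, choose $n_l>n_{l-1}$ and $F_{l+1}\in\mathcal F$ with
$$\|F_{l+1}-F_l\|_\circ\le2^{-l}/n_{l-1},\qquad E_{F_{l+1}}\psi_{n_l}\ge e^{-\lambda^{(l)}}\pi(d_l)-1/l.$$
The $F_l$ converge in norm to a law $F$ with mean zero and finite moments of all orders $p<2$. It has a density, so it is nondegenerate. Passing to the limit in (A.7) gives $K_a(W,t)\le0$ for $t\ge1$ when $W\sim F$. By Proposition 1(ii), $a(P_F)\ge a$.

Since $\|F-F_{l+1}\|_\circ\le2^{-l}/n_l$, the two laws of a sample of size $n_l$ are within $2^{-l}$ in total variation. Therefore
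$$E_F\psi_{n_l}\ge e^{-\lambda^{(l)}}\pi(d_l)-1/l-2^{-l}\to\Gamma_\alpha(a).$$
This proves the lower bound. The remaining assertions follow from Theorem 2 and Proposition 3. □
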